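# Weak sharp local minimizers of order $m$ with singular solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studniarski characterized weak sharp local minimizers of order $m$ by a directional derivative at one point, under assumptions on the solution set that are hard to check and fail when branches cross. We extend his theorem to growth measured by the product of the distances to $m$ nested sets. This growth implies weak sharpness of order $m$, and coincides with it when the sets are equal. If the objective is a continuous positively homogeneous function of a $C^m$ map vanishing to order $k$ on the $k$-th set, the characterization holds for arbitrary closed sets and constraints. We then consider $C^m$ problems with regular inequality constraints. If the leading form of the objective has degree $m\ge2$ and, away from the origin, is Morse–Bott and transversal to the constraints, we characterize weak sharpness itself with no regularity assumption on the solution set. For analytic data, product growth with respect to the multiplicity sets is characterized by one inequality involving contingent cones, under two conditions that are void when no constraint is active.

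**Keywords:** weak sharp minimizer; singular solution set; normal flag; contingent cone; directional derivative.

**AMS Subject Classification:** 49J52; 90C30; 32B20

## 1. Introduction

Weak sharp minima go back to Burke and Ferris [6]. Consider the problem
$$\min\{f(x)\mid x\in C\},\tag{1}$$
where $C\subset\mathbb R^n$ is closed and $f:\mathbb R^n\to\mathbb R$ is constant on a closed set $S\subset C$. A point $x_0\in S$ is a *weak sharp local minimizer of order* $m$ if, for some $\beta>0$,
$$f(x)-f(x_0)\ge\beta\,d_S(x)^m\quad\text{for all }x\in C\text{ near }x_0.\tag{2}$$

For general $m$, Ward [16] gave necessary conditions for (2), and Studniarski and Ward [15] gave sufficient conditions and characterizations. Studniarski [14, Theorems 3.4, 3.5, 4.1] characterized (2) for constrained problems by an $m$-th order directional derivative at $x_0$. Three assumptions of his Theorem 3.5 involve $S$, and he left open how to verify them. One of them already fails when $S$ consists of two perpendicular lines.

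More is known for $m=2$; see [4], [5] and the recent paper [10]. For unconstrained $C^2$ functions, Rebjock and Boumal [12] showed that quadratic growth is equivalent to the Morse–Bott property. For higher orders, Feehan [8] derived gradient inequalities assuming normal crossings, or a critical manifold along which the lower derivatives vanish. Pham [11] studies (2) without constraints, through inequalities required on a whole neighborhood of $x_0$.

We replace $S$ by a *chain* of closed sets $S=S_1\supset\dots\supset S_m\ni x_0$. We call $x_0$ *sharp along the chain* if, for some $\beta>0$,
$$f(x)-f(x_0)\ge\beta W(x)\quad\text{for all }x\in C\text{ near }x_0,\qquad W:=d_{S_1}\cdots d_{S_m}.\tag{3}$$
This implies (2), and it is (2) for the constant chain. Our results are as follows.

- Theorem 3.1 extends Studniarski's characterization to (3). Theorem 3.2 shows that its assumptions hold automatically, for any closed sets, if $f-f(x_0)$ is a continuous positively homogeneous function of a $C^m$ map that vanishes to order $k$ on $S_k$.
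- Theorem 4.1 characterizes (2) for $C^m$ programs with regular constraints whose objective has a leading form of degree $m\ge2$. The three assumptions on $S$ are replaced by one nondegeneracy condition on derivatives at $x_0$. This answers the question of [14] for that class, which includes singular solution sets.
- Theorem 5.1 treats analytic data and the chain of multiplicity sets. It shows that the analogue of Ward's necessary condition, imposed at $x_0$ alone, is also sufficient for (3). Two compatibility conditions are required if constraints are active.

Some restriction is unavoidable: by Example 4.1, the sets $S$, $C$ and the derivatives of order at most $m$ at $x_0$ do not determine whether (2) holds, even for polynomials.

We write $d_A(x)$ or $d(x,A)$ for the Euclidean distance to $A$, $\Pi(A,x)$ for the set of nearest points, and $B(x,\varepsilon)$ for a closed ball. The notation $\operatorname{ord}_xF\ge k$ means that $F$ and its derivatives of order less than $k$ vanish at $x$. In a multilinear form, $y^k$ stands for $k$ copies of $y$. Throughout, $\varphi:\mathbb R^q\to\mathbb R$ is continuous and positively homogeneous of degree one. Examples are a norm, the largest coordinate, and the identity of $\mathbb R$.

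## 2. Tangent cones and normal flags

The *contingent cone* $K(A,x)$ consists of those $y$ for which $x+t_jy_j\in A$ for some $t_j\to0^+$ and $y_j\to y$. The *interior Ursescu cone* $Ik(A,x)$ consists of those $y$ for which this holds eventually for all such sequences. The cone $N_C(S,x_0)$ consists of the limits of $(x_j-s_j)/t_j$, where $C\ni x_j\to x_0$, $s_j\in\Pi(S,x_j)$ and $t_j>0$. For $C=\mathbb R^n$ it is the Mordukhovich cone $N(S,x_0)$.

**Proposition 2.1.** *Let $A$ be closed and $x\in A$.*

(a) $\liminf_{t\to0^+}d_A(x+ty)/t=d_{K(A,x)}(y)$.

(b) *If $A$ is semianalytic near $x$ and $y\in K(A,x)$, then $d_A(x+ty)=o(t)$ as $t\to0^+$.*

Both facts are standard. See [13] for (a); part (b) follows from the curve selection lemma (see [2]).

A sequence may approach the members of a chain at different rates. We record one direction for each rate.

**Definition 2.1.** Let $m=k_0>\dots>k_p>k_{p+1}=0$ be integers and let $y_0,\dots,y_p$ be unit vectors. We call $\nu=(k_0,\dots,k_p;y_0,\dots,y_p)$ a *normal flag* of the chain if there are $C\setminus S\ni x_j\to x_0$ and $s_j^i\in\Pi(S_{k_i},x_j)$ such that, with $t_j^i:=\|x_j-s_j^i\|$,
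$$\frac{x_j-s^i_j}{t^i_j}\to y_i,\qquad \frac{t_j^{i+1}}{t_j^i}\to0\ \ (i<p),\qquad \inf_j\frac{d_{S_k}(x_j)}{t_j^i}>0\ \ (k_{i+1}<k\le k_i).$$
We say that $\{x_j\}$ *generates* $\nu$, and we put $\alpha_i:=k_i-k_{i+1}$ and $T_j:=\prod_{i=0}^p(t_j^i)^{\alpha_i}$.

For the constant chain, the flags are the pairs $(m;y)$ with $y\in N_C(S,x_0)$ and $\|y\|=1$.

**Lemma 2.1.** *Every sequence in $C\setminus S$ converging to $x_0$ has a subsequence that generates a normal flag. For every generating sequence there is $c>0$ with $cT_j\le W(x_j)\le T_j$.*

*Proof.* Pass to a subsequence along which all ratios $d_{S_k}(x_j)/d_{S_{k+1}}(x_j)\in(0,1]$ converge. Let $k_1>\dots>k_p$ be the indices for which the limit is zero. Along a further subsequence the unit vectors converge. The estimate follows from the definition. □

**Lemma 2.2.** *Let $H_j\to H$ in $C^k$ near $z$. Let $z_j\to z$, $r_j\to0^+$ and $\operatorname{ord}_{z_j}H_j\ge k$. Then $\operatorname{ord}_zH\ge k$, and*
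$$r_j^{-k}H_j(z_j+r_jv)\to\tfrac1{k!}\nabla^kH(z)[v^k]$$
*in $C^k$ on bounded sets of $v$.*

*Proof.* The first claim follows by continuity. The $k$-th derivatives of the rescaled maps converge to $\nabla^kH(z)$ uniformly on bounded sets, and their lower derivatives vanish at $v=0$. □

## 3. Problems with an arbitrary closed constraint set

Following [16] and [14], let
$$d^mf^K(x_0;y):=\liminf_{(t,v)\to(0^+,y)}\frac{f(x_0+tv)-f(x_0)}{t^m}.$$
The derivative $d^mf_A^K(x_0;y)$ is defined in the same way, with the base point also tending to $x_0$ within $\operatorname{bd}A$. Put $S(x_0):=\{x_0\}\cup\bigcup_{x\in C\setminus S}\Pi(S,x)$. Theorem 3.5 of [14] assumes that $x_0\in\operatorname{bd}S$ and:

- (H1) $K(S,x_0)\cap N(S,x_0)=\{0\}$;
- (H2) $N_C(S,x_0)\subset\operatorname{cl}Ik(C,x_0)$;
- (H3) $d^mf^K(x_0;\cdot)=d^mf^K_{S(x_0)}(x_0;\cdot)$ on $N_C(S,x_0)$;
- (H4) the restriction of $d^mf^K(x_0;\cdot)$ to $\operatorname{cl}Ik(C,x_0)$ is finite and continuous.

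It concludes that (2) is equivalent to positivity of $d^mf^K(x_0;\cdot)$ on the nonzero vectors of $N(S,x_0)\cap\operatorname{cl}Ik(C,x_0)$.

For a normal flag $\nu$, define $f_0:=d^mf^K(x_0;\cdot)$ and
$$f_{i+1}(y):=\liminf_{(t,v)\to(0^+,y)}\frac{f_i(y_i+tv)}{t^{k_{i+1}}}\quad(i<p),\qquad Df(x_0;\nu):=f_p(y_p).$$
The next statement isolates the compactness argument of [14] in the form that we need.

**Theorem 3.1.** *Let $f$ be constant on $S$. Suppose that every normal flag $\nu$ satisfies:*

(i) *$Df(x_0;\nu)\le\liminf_j(f(x_j)-f(x_0))/T_j$ for every sequence generating $\nu$;*

(ii) *either equality holds in* (i) *for some such sequence, or $\nu=(m;y)$, where $y\in\operatorname{cl}Ik(C,x_0)\setminus K(S,x_0)$ and the restriction of $f_0$ to $\operatorname{cl}Ik(C,x_0)$ is upper semicontinuous at $y$.*

*Then $x_0$ is sharp along the chain if and only if $Df(x_0;\nu)>0$ for every normal flag $\nu$.*

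*Proof.* If (3) fails, there are $C\setminus S\ni x_j\to x_0$ with $f(x_j)-f(x_0)<W(x_j)/j$. Lemma 2.1 and (i) give a flag with $Df(x_0;\nu)\le0$.

Conversely, let (3) hold. In the first case of (ii), Lemma 2.1 gives $Df(x_0;\nu)\ge\beta c>0$. In the second case we use Ward's inequality
$$f_0(v)\ge\beta\,d_{K(S,x_0)}(v)^m,\qquad v\in Ik(C,x_0),\tag{4}$$
which follows from (2) and Proposition 2.1(a). Letting $v\to y$ gives $f_0(y)>0$. □

For the constant chain, (H3) implies (i), while (H1), (H2) and (H4) imply (ii). So Theorem 3.1, together with (4), contains the characterization quoted above. We now show that (i) and (ii) hold automatically in a class where (H1) and (H2) may fail.

Call a $C^m$ map $F$, defined near $x_0$ with values in $\mathbb R^q$, *adapted* to the chain if $\operatorname{ord}_sF\ge k$ for all $s\in S_k$ near $x_0$ and all $k$. For a flag $\nu$ put
$$F[\nu]:=\frac{\nabla^mF(x_0)[y_0^{\alpha_0},\dots,y_p^{\alpha_p}]}{\alpha_0!\cdots\alpha_p!}.$$

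**Theorem 3.2.** *Let $C\supset S_1\supset\dots\supset S_m\ni x_0$ be any closed sets. Let $f=f(x_0)+\varphi\circ F$ on $C$ near $x_0$, where $F$ is adapted to the chain. Then the following conditions are equivalent:*

(a) *$x_0$ is sharp along the chain;*

(b) *$\varphi(F[\nu])>0$ for every normal flag $\nu$.*

*Proof.* Neither condition depends on the values of $f$ outside $C$, so we may assume that $f=f(x_0)+\varphi\circ F$ near $x_0$. Let $\{x_j\}$ generate $\nu$. Define
$$F_j^i(v):=\frac{F(s_j^i+t_j^iv)}{(t_j^i)^{k_i}\prod_{l<i}(t_j^l)^{\alpha_l}},\qquad P_i(v):=\frac{\nabla^mF(x_0)[y_0^{\alpha_0},\dots,y_{i-1}^{\alpha_{i-1}},v^{k_i}]}{\alpha_0!\cdots\alpha_{i-1}!\,k_i!}.$$
We claim that $F_j^i\to P_i$ in $C^{k_i}$ on bounded sets. For $i=0$ this is Lemma 2.2.

Suppose that the claim holds for some $i<p$. Put $z_j:=(s_j^{i+1}-s_j^i)/t_j^i$ and $r_j:=t_j^{i+1}/t_j^i$. Then $z_j\to y_i$, $r_j\to0^+$, $\operatorname{ord}_{z_j}F_j^i\ge k_{i+1}$, and
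$$F_j^{i+1}(v)=r_j^{-k_{i+1}}F_j^i(z_j+r_jv).$$
By the binomial formula, $P_{i+1}(v)$ is the term of degree $k_{i+1}$ in $P_i(y_i+v)$. Lemma 2.2 therefore proves the claim for $i+1$. It also shows that $\operatorname{ord}_{y_i}P_i\ge k_{i+1}$.

From the last fact we obtain $f_i=\varphi\circ P_i$ by induction. Hence $Df(x_0;\nu)=\varphi(F[\nu])$. Moreover,
$$\frac{F(x_j)}{T_j}=F_j^p\Big(\frac{x_j-s_j^p}{t_j^p}\Big)\to P_p(y_p)=F[\nu].\tag{5}$$
So equality always holds in assumption (i) of Theorem 3.1, and that theorem applies. □

**Corollary 3.1.** *In Theorem 3.2, let all $S_k$ equal $S$, and put $P(y):=\nabla^mF(x_0)[y^m]/m!$. Then*
$$\liminf_{C\setminus S\ni x\to x_0}\frac{f(x)-f(x_0)}{d_S(x)^m}=\min\{\varphi(P(y))\mid y\in N_C(S,x_0),\ \|y\|=1\},$$
*where $\min\emptyset=+\infty$. If this number is positive, then $S=M\cap C$ near $x_0$ for some $C^1$ submanifold $M$.*

*Proof.* The formula follows from (5) and Lemma 2.1.

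Let $L$ be the kernel of the differential of $\nabla^{m-1}F$ at $x_0$, so that $P=0$ on $L$. Choose $n-\dim L$ components of $\nabla^{m-1}F$ with independent differentials. Near $x_0$ they define a $C^1$ manifold $M\supset S$ with $T_{x_0}M=L$. If $(M\cap C)\setminus S$ accumulated at $x_0$, the secants joining its points to their projections on $S$ would give a unit vector in $L\cap N_C(S,x_0)$. The minimum would then be nonpositive. □

For $C=\mathbb R^n$, this extends to order $m$ the conclusion of [12] that the solution set is a manifold, provided that $F$ vanishes to order $m$ on $S$.

**Remark 3.1.** Property (3) is a stable form of (2). Suppose that some adapted map $H$ satisfies $\|H\|\ge cW$ on $C$ near $x_0$. (If the $S_k$ are $C^m$ manifolds, take all products of defining functions, one for each $S_k$.) Then (3) holds if and only if, for each adapted scalar $h$, (2) holds for $f+\varepsilon h$ whenever $|\varepsilon|$ is small. Indeed, $h=O(W)$ on $C$ by (5) and Lemma 2.1, which gives necessity. For sufficiency, take for $h$ the components of $H$ and use both signs of $\varepsilon$.

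**Example 3.1.** Let $C=\mathbb R^2_+$, $S=\operatorname{bd}C$ and $x_0=0$. Let $f\in C^2$ vanish on $S$, and put $\gamma:=\partial_1\partial_2f(0)$. Here $N_C(S,0)=K(S,0)=S$. Thus (H1) fails, and so does the sufficient condition of [14, Theorem 3.2].

The function $f$ is adapted to the chain $S\supset\{0\}$. The flags are $(2,1;e_1,e_2)$, $(2,1;e_2,e_1)$, and $(2;y)$ for unit vectors $y=(\xi_1,\xi_2)$ with $\xi_1,\xi_2>0$. The values of $f[\nu]$ are $\gamma$, $\gamma$ and $\gamma\xi_1\xi_2$. Hence $\gamma>0$ implies (2) with $m=2$. The converse is seen on the diagonal.

## 4. Problems with smooth inequality constraints

From now on, $C=\{x\mid g_1(x)\le0,\dots,g_l(x)\le0\}$ with $g_i\in C^m$. Let $I_0$ be the set of indices active at $x_0$, and let $a_i:=\nabla g_i(x_0)$. For $I\subset I_0$ put
$$\Gamma_I:=\{y\mid\langle a_i,y\rangle\le0,\ i\in I\},\qquad V_I:=\{y\mid\langle a_i,y\rangle=0,\ i\in I\},$$
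$$C_I:=\{x\in C\mid g_i(x)=0,\ i\in I\}.$$
Write $C(x_0):=\Gamma_{I_0}$ and $I(z):=\{i\in I_0\mid\langle a_i,z\rangle=0\}$. We assume:

**(CQ)** Either the $a_i$, $i\in I_0$, are linearly independent, or the active $g_i$ are affine and $\langle a_i,y\rangle<0$ for some $y$ and all $i\in I_0$.

In the first case, choose $b_i$ with $\langle a_h,b_i\rangle=\delta_{hi}$. The map
$$x\mapsto x-x_0+\sum_{i\in I_0}\big(g_i(x)-\langle a_i,x-x_0\rangle\big)b_i$$
is a local diffeomorphism, as smooth as the constraints, whose derivative at $x_0$ is the identity. It makes the active constraints linear. It preserves orders of vanishing, the leading form and contingent cones at $x_0$, and distances up to constant factors. In proofs we may therefore *normalize*: $x_0=0$, $f(x_0)=0$, and $g_i=\langle a_i,\cdot\rangle$ for $i\in I_0$.

In this section $m\ge2$, $f\in C^m$ and $\operatorname{ord}_{x_0}(f-f(x_0))\ge m$. For such smooth data the last condition is just (H4). Put
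$$P(y):=d^mf^K(x_0;y)=\tfrac1{m!}\nabla^mf(x_0)[y^m],\qquad Z:=\{y\in C(x_0)\mid P(y)=0\}.$$
We replace (H1)–(H3) by a condition that does not mention $S$.

**(N)** Every $z\in Z\setminus\{0\}$ lies on a $C^1$ submanifold $M\subset\mathbb R^n$ on which $P$ and $\nabla P$ vanish, such that $\nabla^2P(z)$ is positive semidefinite with kernel $T_zM$, and $T_zM+V_{I(z)}=\mathbb R^n$.

For instance, (N) holds for $P=Q^2$ if $Q$ is a form with $\nabla Q(z)\notin\operatorname{span}\{a_i\mid i\in I(z)\}$ for all $z\in Z\setminus\{0\}$. Without constraints it also holds for $P(y',y'')=\|y'\|^2\|y''\|^2$, whose zero set violates (H1).

Let $S^*:=\{x\in C\mid f(x)=f(x_0),\ \nabla f(x)=0\}$.

**Theorem 4.1.** *Let $m\ge2$, $f,g_i\in C^m$ and $\operatorname{ord}_{x_0}(f-f(x_0))\ge m$. Assume* (CQ) *and* (N). *Let $S\ni x_0$ be any closed subset of $C$ on which $f$ is constant. Then the following conditions are equivalent:*

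(a) *$x_0$ is a weak sharp local minimizer of order $m$;*

(b) *for some $\beta>0$, $f(x)-f(x_0)\ge\beta\|x-x_0\|^{m-2}d_S(x)^2$ for all $x\in C$ near $x_0$;*

(c) *$\nabla f=0$ on $S$ near $x_0$, and $f[\nu]>0$ for every normal flag of the chain $S_1=S_2=S$, $S_k=\{x_0\}$ $(k>2)$.*

*If, in addition, $f$ and the $g_i$ are analytic and $S\cap\operatorname{int}C\subset S^*\subset S$ near $x_0$, these conditions are equivalent to*

(d) *$d^mf^K(x_0;y)>0$ for all $y\in C(x_0)\setminus K(S,x_0)$.*

The inclusions required for (d) hold if $S=S^*$. They also hold if $x_0$ is a local minimizer and $S=\{x\in C\mid f(x)=f(x_0)\}$.

*Proof.* Theorem 3.2 gives (c) ⟹ (b). The inequality $\|x-x_0\|\ge d_S(x)$ gives (b) ⟹ (a). Inequality (4) and the continuity of $P$ give (a) ⟹ (d).

It remains to show that (a), and also (d) under the additional assumptions, imply (b) together with $\nabla f=0$ on $S$ near $x_0$. Theorem 3.2 then yields (c). We normalize and put $G_t(y):=f(ty)/t^m$ and $G_0:=P$. Then $G_t\to P$ in $C^m$ on bounded sets as $t\to0^+$.

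*Step 1: a Lyapunov–Schmidt reduction.* Fix a unit vector $z\in Z$. Let $T:=T_zM$, and choose a subspace $T'\subset V_{I(z)}$ with $\mathbb R^n=T\oplus T'$. For small $u\in T$ and $v\in T'$, the point $z+u+v$ belongs to $C(x_0)$ exactly when $u$ belongs to the convex cone
$$D:=T\cap\Gamma_{I(z)}.$$
By (CQ), some $u\in T$ satisfies the inequalities defining $D$ strictly. In particular, $D$ has nonempty interior in $T$.

The Hessian $\nabla^2P(z)$ is positive definite on $T'$. Hence there are $\delta,c>0$ and a small ball about $0$ in $T'$ with the following property. For small $t\ge0$ and $u\in T$ with $\|u\|\le\delta$, the function $v\mapsto G_t(z+u+v)$ has a unique stationary point $\chi_t(u)$ in that ball, and on the ball
$$G_t(z+u+v)\ge\mu_t(u)+c\|v-\chi_t(u)\|^2.\tag{6}$$
Here $\psi_t(u):=z+u+\chi_t(u)$ and $\mu_t:=G_t\circ\psi_t$.

Since $M$ is locally a graph over $T$, the map $\psi_0$ parametrizes $M$, and $\mu_0=0$, provided $\delta$ is small. By the implicit function theorem, $\chi_t\to\chi_0$ in $C^{m-1}$. Since $\nabla\mu_t(u)=\nabla G_t(\psi_t(u))|_T$, it follows that $\mu_t\to0$ in $C^m$. We shall prove that
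$$\mu_t(u)=0\quad\text{for all small }t>0\text{ and all small }u\in D.\tag{7}$$

*Step 2:* (a) *implies* (7). By (a), $\mu_t\ge0$ on $D_\delta:=D\cap B(0,\delta)$ for small $t$. Suppose that $\mu_{t_j}(u_j)>0$, where $t_j\to0^+$ and $D\ni u_j\to0$. Put $\rho_j:=\mu_{t_j}^{1/m}$ and $\varepsilon_j:=\max_{D_\delta}\rho_j$, so that $\varepsilon_j\to0$.

As in Ekeland's principle [7], let $w_j$ maximize $\rho_j(u)-\sqrt{\varepsilon_j}\|u-u_j\|$ over $D_\delta$. Then $\|w_j-u_j\|\le\sqrt{\varepsilon_j}$ and $0<r_j:=\rho_j(w_j)\le\varepsilon_j$. Also
$$\rho_j(u)\le r_j+\sqrt{\varepsilon_j}\,\|u-w_j\|,\qquad u\in D_\delta.$$
Put $h_j(u):=\mu_{t_j}(w_j+r_ju)/r_j^m$. Then $h_j(0)=1$, and $\nabla^mh_j\to0$ uniformly on bounded subsets of $T$. On each bounded subset of $D$ we eventually have $0\le h_j(u)\le(1+\sqrt{\varepsilon_j}\|u\|)^m$.

The Taylor polynomials of degree $m-1$ of the $h_j$ at $0$ are therefore bounded on a set with nonempty interior. So a subsequence of $\{h_j\}$ converges, locally uniformly on $T$, to a polynomial $h$ with $h(0)=1$ and $0\le h\le1$ on $D$. It is constant on every ray of $D$, and hence $h\equiv1$.

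On the other hand, (a) gives a point of $S/t_j$ within $\beta^{-1/m}r_j$ of $\psi_{t_j}(w_j)$. Write it as $z+u_j'+v_j'$. Then $\|u_j'-w_j\|=O(r_j)$, and $\mu_{t_j}(u_j')\le0$ by (6). Thus $h_j\le0$ along a bounded sequence of points, which contradicts $h\equiv1$.

*Step 3:* (d) *implies* (7). Now $\mu_t(u)$ is analytic in $(t,u)$. If it is not identically zero, write $\mu_t(u)=t^Nb(t,u)$ with $b$ analytic and $b(0,\cdot)\not\equiv0$.

Take a small $u\in T$ that satisfies the inequalities defining $D$ strictly. Then $\psi_0(u)\in Z\cap\operatorname{int}C(x_0)$. By (d), this vector belongs to $K(S,0)$, and hence to $K(S^*,0)$. By Proposition 2.1(b), it is the limit of points of $S^*/t$ as $t\to0^+$. These are stationary zeros of $G_t$, so they have the form $\psi_t(u_t)$ with $b(t,u_t)=0$ and $u_t\to u$. Thus $b(0,\cdot)$ vanishes on a nonempty open set, a contradiction.

*Step 4: conclusion.* As $D$ is the closure of its interior, (7) also gives $\nabla\mu_t(u)=0$ for small $t>0$ and small $u\in D$. So $t\psi_t(u)\in S^*$. This point lies in $S$, either by (a) or by the inclusion $S^*\subset S$. Now (6) shows that, for small $t>0$, we have $G_t\ge c\,d_{S/t}^2$ on a fixed neighborhood of $z$ in $C(x_0)$. It also shows that all points of $S/t$ in this neighborhood are stationary for $G_t$.

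At a unit vector $z\in C(x_0)\setminus Z$ we have $P(z)>0$, by (d) and the inclusion $K(S,0)\subset Z$. Near such $z$, the functions $G_t$ have a common positive lower bound for small $t$, so $S/t$ has no points there. Also $d_{S/t}\le1$ on the unit sphere.

By compactness, $G_t\ge\beta d_{S/t}^2$ on the unit vectors of $C(x_0)$, for some $\beta>0$ and all small $t>0$. This is (b). The same covering shows that $\nabla f=0$ on $S$ near $0$. □

For $m=4$ and $f=\|F\|^2$, inequality (b) has the form of the error bounds for 2-regular maps [1], [9]. Those results rest on a surjectivity condition for $F$. Theorem 4.1 requires no representation of $f$ as a sum of squares.

**Remark 4.1.** Nonzero multipliers can be removed by a standard reduction. Suppose that the $a_i$ are independent and $\nabla f(x_0)+\sum_{i\in I}\lambda_ia_i=0$, with $I\subset I_0$ and all $\lambda_i>0$. After normalization, for $x\in C$ near $0$, the point $x':=x-\sum_{i\in I}\langle a_i,x\rangle b_i$ lies in $C_I$ and satisfies $f(x)\ge f(x')+c\|x-x'\|$. Hence (2) holds if and only if $S\subset C_I$ near $x_0$ and (2) holds on $C_I$. The assumptions of Theorem 4.1 are then needed only for the problem restricted to the manifold $\{g_i=0,\ i\in I\}$.

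For unconstrained problems whose leading form is nonnegative and has a nonsingular zero set, (N) is exactly what the test (d) requires.

**Proposition 4.1.** *Let $C=\mathbb R^n$ and $x_0=0$, and let $P\ge0$ be a nonzero form of degree $m\ge2$. Suppose that $Z\setminus\{0\}$ is a submanifold whose normal spaces are spanned by gradients of polynomials vanishing on $Z$. If* (N) *fails, there is a polynomial $f$ with leading form $P$ such that* (d) *holds for $S=S^*$, although $0$ is not a local minimizer.*

*Proof.* Since (N) fails, there are $z\in Z\setminus\{0\}$ and a nonzero $e\in\ker\nabla^2P(z)$ normal to $Z$ at $z$. Choose a polynomial $h$ vanishing on $Z$ with $\langle\nabla h(z),e\rangle\ne0$. As $Z$ is a cone, we may take $h$ homogeneous.

The degree $m$ is even, so $f:=P-\|\cdot\|^mh^2$ is a polynomial. We have $Z\subset S^*$, which gives (d). For every $t>0$, however, $f(tz+\tau e)=-c_t\tau^2+O(\tau^3)$ with $c_t>0$. □

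**Example 4.1.** On $C=\mathbb R^2$, consider
$$\xi_2^4\qquad\text{and}\qquad\xi_2^2\big((\xi_2-\xi_1^2)^2+\xi_1^6\big).$$
Both functions have the set of global minimizers $S=\{\xi_2=0\}$, and their derivatives at $0$ agree up to order four. The first satisfies (2) with $m=4$. The second does not: on the parabola $\xi_2=\xi_1^2$ it equals $\xi_1^{10}$, whereas $d_S^4=\xi_1^8$.

## 5. Problems with analytic data

We now drop (N) and allow any multiplicities. Let the $g_i$ be analytic and satisfy (CQ). Let $f=f(x_0)+\varphi\circ F$ near $x_0$, where $F$ is analytic and $\operatorname{ord}_{x_0}F=m\ge1$. Denote the leading form of $F$ by $P$, so that $d^mf^K(x_0;\cdot)=\varphi\circ P$. For a small $\varepsilon>0$ and $1\le k\le m$, put
$$S_k:=\{x\in C\cap B(x_0,\varepsilon)\mid\operatorname{ord}_xF\ge k\},\qquad Z_k:=\{y\in C(x_0)\mid\operatorname{ord}_yP\ge k\}.$$

**Theorem 5.1.** *In this setting, suppose that for some $\kappa>0$, all $k$ and all $I\subset I_0$:*

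(i) $K(S_k\cap C_I,x_0)=K(S_k,x_0)\cap V_I$;

(ii) *$d_{Z_k\cap V_I}\le\kappa\,d_{Z_k}$ on $C(x_0)\cap V_I$.*

*(Both hold trivially if no constraint is active.) Then the following conditions are equivalent:*

(a) *$x_0$ is sharp along the chain $S_1\supset\dots\supset S_m$;*

(b) *for some $\beta>0$,*
$$d^mf^K(x_0;y)\ge\beta\prod_{k=1}^md_{K(S_k,x_0)}(y)\quad\text{for all }y\in C(x_0).$$

*In particular,* (b) *implies that $x_0$ is a weak sharp local minimizer of order $m$ with $S=S_1$.*

The proof rescales repeatedly about manifolds of highest multiplicity, a device borrowed from resolution of singularities (see [3]). At each stage we must show that these manifolds persist when the higher-order terms are restored. We need four lemmas.

Call $E\subset\mathbb R^N$ *determining* if every analytic germ at $0$ that vanishes on $E$ near $0$ is zero. The interval $(0,1)\subset\mathbb R$ is an example.

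**Lemma 5.1.** *Let $A(p,u)$ be an analytic map near $(0,0)$, and let $E$ be determining. Suppose that, for each small $u$, the distance from $u$ to the zero set of $A(p,\cdot)$ tends to $0$ as $E\ni p\to0$. Then $A=0$ near $(0,0)$.*

*Proof.* Fix small closed balls $B$ and $U$ about the origins of the two spaces. Let $X$ be the set of $(p,\eta)\in B\times(0,1)$ such that $A(p,\cdot)\not\equiv0$ on $U$ and every point of $U$ is within $\eta$ of a zero of $A(p,\cdot)$ in $U$. This set is subanalytic [2].

Suppose that $(0,0)\in\operatorname{cl}X$. Curve selection gives an analytic arc $(p(\tau),\eta(\tau))$ that starts at $(0,0)$ and lies in $X$ for small $\tau>0$. Write $A(p(\tau),u)=\tau^lb(\tau,u)$ with $b$ analytic and $b(0,\cdot)\not\equiv0$ on $U$. Every point of $U$ is a limit of zeros of $b(\tau,\cdot)$, so $b(0,\cdot)=0$ on $U$. This is a contradiction.

Thus $(0,0)\notin\operatorname{cl}X$. By the hypothesis and the compactness of $U$, it follows that $A(p,\cdot)=0$ on $U$ for all small $p\in E$. Since $E$ is determining, $A(\cdot,u)=0$ on $B$ for each $u\in U$. □

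A *model* is a pair $(Q,J)$, where $J\subset I_0$ and $Q:\mathbb R^n\to\mathbb R^q$ is a nonzero homogeneous polynomial map of degree $d\ge1$. In the next three lemmas, $Z_i:=\{y\in\Gamma_J\mid\operatorname{ord}_yQ\ge i\}$ for $1\le i\le d$. The model is *regular* if, for some $\beta,\kappa>0$,
$$\varphi\circ Q\ge\beta\prod_{i=1}^dd_{Z_i}\ \text{ on }\Gamma_J,\qquad d_{Z_i\cap V_I}\le\kappa\,d_{Z_i}\ \text{ on }\Gamma_J\cap V_I\quad(i\le d,\ I\subset J).\tag{8}$$

**Lemma 5.2.** *Let $(Q,J)$ be a model, and let $A_1\supset\dots\supset A_d$ be nonempty closed sets with $A_i\subset Z_i$. If $\varphi\circ Q\ge\beta\prod_id_{A_i}$ on $\Gamma_J$ for some $\beta>0$, then $A_i=Z_i$ for all $i$.*

*Proof.* Let $y\in\Gamma_J\setminus A_i$ and $l:=\operatorname{ord}_yQ$. The cone $\Gamma_J$ has nonempty interior, so it contains a vector $e$ with $\nabla^lQ(y)[e^l]\ne0$. For some $\delta>0$ and all small $t>0$, the map $Q$ has no zero in $B(y+te,\delta t)$.

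Hence $d_{A_h}(y+te)\ge\delta t$ for all $h$. For $h\ge i$ these distances stay away from zero. Since $\varphi(Q(y+te))=O(t^l)$, we obtain $l\le i-1$, that is, $y\notin Z_i$. □

Let $z\in\Gamma_J$ and $k:=\operatorname{ord}_zQ\ge1$. The *localization* of $(Q,J)$ at $z$ is the model $(Q',J')$ with $Q'(v):=\nabla^kQ(z)[v^k]/k!$ and $J':=J\cap I(z)$. Its multiplicity sets are denoted by $Z_i'$.

**Lemma 5.3.** *If $(Q,J)$ is regular, so is $(Q',J')$. Moreover, for $i\le k$, $I\subset J'$ and $v\in Z_i'\cap V_I$,*
$$d(b+rv,Z_i\cap V_I)=o(r)\quad\text{as }r\to0^+\text{ and }Z_k\cap V_{J'}\ni b\to z.\tag{9}$$

*Proof.* Take sequences $r_j$ and $b_j$ as in (9). The sets $((Z_i\cap V_I)-b_j)/r_j$ contain $0$ and lie in $\Gamma_{J'}\cap V_I$. Along a subsequence, their distance functions converge to those of closed sets $A_{i,I}$ (see [13, Chapter 4]). Put $A_i:=A_{i,\emptyset}$.

By Lemma 2.2, $Q(b_j+r_j\,\cdot)/r_j^k\to Q'$ in $C^k$ on bounded sets. Therefore $A_{i,I}\subset Z_i'\cap V_I$.

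If $v\in\Gamma_{J'}$, then $b_j+r_jv\in\Gamma_J$ for large $j$. Also $d_{Z_i}(z)>0$ for $i>k$. Passing to the limit in (8), we obtain, for some $\beta'>0$,
$$\varphi\circ Q'\ge\beta'\prod_{i=1}^kd_{A_i}\ \text{ on }\Gamma_{J'},\qquad d_{A_{i,I}}\le\kappa\,d_{A_i}\ \text{ on }\Gamma_{J'}\cap V_I.$$
Lemma 5.2 gives $A_i=Z_i'$. The second inequality then gives $A_{i,I}=Z_i'\cap V_I$. So $(Q',J')$ is regular. As the sequences were arbitrary, (9) follows. □

**Lemma 5.4.** *Let $(Q,J)$ be regular. Let $G$ be analytic on an open set $\Omega\subset\mathbb R^N\times\mathbb R^n$ containing $\{0\}\times\mathbb R^n$, with $G(0,\cdot)=Q$. Put*
$$\Sigma_i(p):=\{y\in\Gamma_J\mid(p,y)\in\Omega,\ \operatorname{ord}_yG(p,\cdot)\ge i\}.$$
*Suppose that there is a determining set $E$ such that*
$$d(y,\Sigma_i(p)\cap V_I)\to0\ \text{ as }E\ni p\to0\qquad(i\le d,\ I\subset J,\ y\in Z_i\cap V_I).\tag{10}$$
*Let $z\in\Gamma_J$ and $k:=\operatorname{ord}_zQ$. Then there is $c>0$ such that*
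$$\varphi(G(p,y))\ge c\prod_{i=1}^kd_{\Sigma_i(p)}(y)\quad\text{for all }(p,y)\text{ near }(0,z)\text{ with }y\in\Gamma_J.\tag{11}$$

*Proof.* We use induction on $k+|J\cap I(z)|$, for all models and families simultaneously. If $k=0$, then $\varphi(Q(z))>0$ by (8), and (11) follows by continuity.

Let $k\ge1$, and let $(Q',J')$ be the localization at $z$. Put $V:=V_{J'}$ and $L:=Z_k'\cap V$. Then $L$ is the kernel of the differential of $\nabla^{k-1}Q$ at $z$, restricted to $V$.

*Step 1: the set of highest multiplicity for $p=0$.* Choose $\dim V-\dim L$ components of $\nabla_y^{k-1}G$ whose $y$-differentials at $(0,z)$ are independent on $V$. By the implicit function theorem, their common zeros $(p,y)$ near $(0,z)$ with $y\in V$ are given by
$$y=\psi(p,u)=z+u+\chi(p,u),\qquad u\in L.$$
Here $\chi$ is analytic with values in $V\cap L^\perp$, and $\chi(0,0)=0$, $\nabla_u\chi(0,0)=0$. Every point of $\Sigma_k(p)\cap V$ near $z$ has this form.

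We claim that $\psi(0,u)\in Z_k$ for small $u$. Otherwise there are $y_j=\psi(0,u_j)\notin Z_k$ with $u_j\to0$. Take $b_j\in\Pi(Z_k\cap V,y_j)$ and $r_j:=\|y_j-b_j\|$. Both $y_j$ and $b_j$ tend to $z$ on the manifold parametrized by $\psi(0,\cdot)$. So, along a subsequence, $(y_j-b_j)/r_j\to v\in L$. Now (9) gives $r_j=d(y_j,Z_k\cap V)=o(r_j)$, which is impossible.

*Step 2: persistence.* Let $A(p,u)$ consist of all $y$-derivatives of $G$ of order less than $k$ at $(p,\psi(p,u))$. By Step 1 and (10) with $I=J'$, each $\psi(0,u)$ is a limit of points of $\Sigma_k(p)\cap V$ as $E\ni p\to0$. These points are $\psi(p,u_p)$ with $A(p,u_p)=0$ and $u_p\to u$. Lemma 5.1 gives $A=0$. Thus
$$\psi(p,u)\in\Sigma_k(p)\cap V\quad\text{for all small }(p,u).\tag{12}$$

*Step 3: the rescaled family.* Put $p':=(p,u,r)$ and
$$G'(p',v):=r^{-k}G(p,\psi(p,u)+rv).$$
By (12), this map extends analytically across $r=0$, and $G'(0,\cdot)=Q'$. We restrict its domain by requiring that $\psi(p,u)+rv$ belong to the open set
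$$Y:=\{y\mid\langle a_i,y\rangle<0,\ i\in J\setminus J'\}.$$
The domain still contains $\{0\}\times\mathbb R^n$. For $r>0$, the multiplicity sets of $G'$ in $\Gamma_{J'}$ are
$$\Sigma_i'(p')=\big((\Sigma_i(p)\cap Y)-\psi(p,u)\big)/r.\tag{13}$$

Let $\eta(p)$ be the supremum of $d(y,\Sigma_i(p)\cap V_I)$ over $i\le k$, $I\subset J'$ and $y\in Z_i\cap V_I\cap B(z,1)$. By (10) and compactness, $\eta(p)\to0$ as $E\ni p\to0$. Define
$$E':=\{(p,u,r)\mid p\in E,\ u\in L,\ r>0,\ \eta(p)+\|p\|\le r^2\}.$$
This set is determining. Indeed, let an analytic function on a small product of balls vanish on $E'$. For fixed $u$ and $r>0$, it vanishes for all small $p\in E$, and hence for all $p$. So it vanishes on an open set.

We check (10) for $G'$ and $E'$. Let $v\in Z_i'\cap V_I$ and $E'\ni p'\to0$. By Step 1 and (9), some point of $Z_i\cap V_I$ is within $o(r)$ of $\psi(0,u)+rv$. Within $2r^2$ of that point there is a point of $\Sigma_i(p)\cap V_I$, which eventually lies in $Y$. Finally, $\psi(p,u)-\psi(0,u)=O(r^2)$. By (13), $d(v,\Sigma_i'(p')\cap V_I)\to0$.

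*Step 4: induction.* Let $\Delta$ be the compact set of unit vectors in $\Gamma_{J'}\cap L^\perp$. If $w\in\Delta$, then $w\notin L$. So either $\operatorname{ord}_wQ'<k$, or some constraint from $J'$ is inactive at $w$. By Lemma 5.3 and Step 3, the induction hypothesis applies to $G'$ at $w$.

For $r>0$ we have $0\in\Sigma_k'(p')$ by (12). Hence $d_{\Sigma_i'(p')}\le1$ on $\Delta$ for all $i\le k$, and any missing factors may be inserted in the resulting estimates. By compactness there is $c>0$ such that
$$\varphi(G'(p',w))\ge c\prod_{i=1}^kd_{\Sigma_i'(p')}(w)\quad\text{for all }w\in\Delta\text{ and all small }p'\text{ with }r>0.\tag{14}$$

Let $(p,y)$ be near $(0,z)$ with $y\in\Gamma_J$. Let $u$ be the orthogonal projection of $y-z$ on $L$. Then $y-\psi(p,u)\in\Gamma_{J'}\cap L^\perp$. If this vector is zero, both sides of (11) vanish by (12). Otherwise it equals $rw$ with $w\in\Delta$ and $r>0$ small. Multiplying (14) by $r^k$ and using (13), we obtain (11). □

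*Proof of Theorem 5.1.* We normalize as in Section 4.

(a) ⟹ (b): Put $x=ty$ in (3), divide by $t^m$, and apply Proposition 2.1(a).

(b) ⟹ (a): The map $G(t,y):=F(ty)/t^m$, defined for $ty$ in a small open ball, is analytic, and $G(0,\cdot)=P$. In particular, $K(S_k,0)\subset Z_k$. By (b) and Lemma 5.2, these cones are equal. Hence $(P,I_0)$ is regular, by (b) and (ii).

The sets $S_k\cap C_I$ are semianalytic. So (i) and Proposition 2.1(b) give (10) with $E=(0,1)$. Apply Lemma 5.4 at $z=0$, where $k=m$, and fix one small $t>0$. With $x=ty$, inequality (11) gives (3). □

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, let $S=S_1$. Suppose that $K(S_k,x_0)=K(S,x_0)\cap Z_k$ for all $k$, and that $|\varphi\circ P|\ge c\prod_kd_{Z_k}$ on $C(x_0)$ for some $c>0$. Then $x_0$ is a weak sharp local minimizer of order $m$ if and only if $d^mf^K(x_0;y)>0$ for all $y\in C(x_0)\setminus K(S,x_0)$.*

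*Proof.* Necessity follows from (4). Conversely, positivity gives $K(S,x_0)=Z_1$ and $\varphi\circ P\ge0$ on $C(x_0)$. Hence condition (b) of Theorem 5.1 holds. □

For $C=\mathbb R^n$ and $\varphi=|\cdot|$, the inequality assumed in the corollary holds when $P$ is a product of linear forms or the determinant of an $m\times m$ matrix. In these cases $d_{Z_k}$ is bounded by a multiple of the $k$-th smallest absolute value of a factor, or of the $k$-th smallest singular value.

**Example 5.1.** Analyticity cannot be weakened to $C^\infty$ in Theorem 5.1 or in Theorem 4.1(d). Let $\theta\ge0$ be a smooth function with zero set $\{0\}\cup\{\pm1/j\mid j\ge1\}$, vanishing to infinite order there. Take $f=F=\theta(\xi_1)+\xi_2^2$ on $\mathbb R^2$, with $x_0=0$ and $m=2$. Then $S_1=S_2=S^*$, the cone $K(S_1,0)$ is the $\xi_1$-axis, and $P=\xi_2^2$. Both tests are satisfied, but (2) fails near each point $(1/j,0)$.

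Nor can assumption (i) of Theorem 5.1 be omitted. For $f=F=\xi_2-\xi_1^2$, $C=\{\xi_2\ge0\}$ and $m=1$, conditions (ii) and (b) hold, although $0$ is not a local minimizer.

For the classes of objectives that they cover, Theorems 3.2, 4.1 and 5.1 improve on [14] in three respects. They need no separation of tangent and normal directions, so branches of the solution set may cross. They do not assume the uniformity condition (H3), but derive the uniformity that is needed. When their tests succeed, they give the product bound (3), which implies (2) and is in general stronger.

## References

[1] E.R. Avakov, Theorems on estimates in the neighborhood of a singular point of a mapping, Math. Notes 47 (1990), 425–432.

[2] E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988), 5–42.

[3] E. Bierstone and P.D. Milman, Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant, Invent. Math. 128 (1997), 207–302.

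[4] J.F. Bonnans and A. Ioffe, Second-order sufficiency and quadratic growth for nonisolated minima, Math. Oper. Res. 20 (1995), 801–817.

[5] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[6] J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340–1359.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[8] P.M.N. Feehan, Resolution of singularities and geometric proofs of the Łojasiewicz inequalities, arXiv:1708.09775.

[9] A.F. Izmailov and M.V. Solodov, Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications, Math. Program. 89 (2001), 413–435.

[10] X. Ma, W. Ouyang, J.J. Ye and B. Zhang, On second-order weak sharp minima of general nonconvex set-constrained optimization problems, arXiv:2507.12682.

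[11] T.-S. Pham, The local minimality of differentiable functions, arXiv:2602.13965.

[12] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[13] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[14] M. Studniarski, New characterizations of weak sharp and strict local minimizers in nonlinear programming, Commun. Optim. Theory 1 (2012), 19–34.

[15] M. Studniarski and D.E. Ward, Weak sharp minima: characterizations and sufficient conditions, SIAM J. Control Optim. 38 (1999), 219–236.

[16] D.E. Ward, Characterizations of strict local minima and necessary conditions for weak sharp minima, J. Optim. Theory Appl. 80 (1994), 551–571.
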